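\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Prisoner's Dilemma on Large Regular Graphs:\\
A Short Proof of the Manshadi--Saberi Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ players on a connected $k$-regular graph who play prisoner's
dilemma with benefit $b$ and cost $c$, where $k(b+c)<1$, and copy their
neighbors with a bias $\eps$ toward higher payoffs. Manshadi and Saberi showed
that two adjacent cooperators take over with probability at least
$2/n+\Omega(\eps/n)$ if the girth is at least $7$, $b/c>k^2/(k-1)$,
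$\eps=n^{-(4+\gamma)}$ with $\gamma>0$, and $n$ is large.

We give a short, self-contained proof. After a quadratic correction, the number
of cooperators has nonnegative drift along every edge, and it only remains to
evaluate this potential at the initial and final states. The argument needs no
assumption on the girth. It gives the stronger bound $2/n+\eps(b-kc)/4$
whenever $b/c>k$, $n\ge 8k(b-c)/(b-kc)$ and $\eps\le 1/(2n)$.
\end{abstract}

\section{Introduction}

In prisoner's dilemma, a player may spend $c$ to give her opponent a larger
amount $b$. Both players gain if both cooperate in this way, yet each does
better by defecting. One explanation for the persistence of cooperation is that
individuals meet and imitate only their neighbors in a network, so that
cooperators tend to be next to each other. Using a heuristic pair approximation,
Ohtsuki, Hauert, Lieberman and Nowak \cite{OHLN} predicted that under their
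death-birth rule, weak selection favors cooperation on a large graph of degree
$k$ when $b/c>k$.

Manshadi and Saberi \cite{MS} obtained a theorem of this kind for Weak Imitation
of Success (WIS), a rule that agrees with death-birth updating to first order in
the selection strength $\eps$. They work on regular graphs of girth at least
$7$. Their argument conditions on the number of payoff-driven steps, follows the
pairwise correlations of the voter model through a linear recursion, and bounds
the time to consensus.

For death-birth updating, Chen \cite{Chen} proved the rule $b/c>k$ on all large
regular graphs, with uniformly placed cooperators and $\eps\to0$. Chen, McAvoy
and Nowak \cite{CMN} then found the first-order term of the fixation probability
for every initial configuration; see \cite{Allen,MA} for more general
populations. So it is already known that, to first order, the girth condition is
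unnecessary. The approach of \cite{Chen,CMN} is the simplest earlier route to
the Manshadi--Saberi theorem that we know. It expands the fixation probability
around the voter model and computes the linear coefficient by duality with
coalescing random walks. The remainder depends on the graph, and it must also be
estimated when $\eps$ is a prescribed function of $n$.

In this paper we replace these steps by \emph{one identity on a single edge}. We
add a quadratic form to the number of cooperators, chosen so that the
first-order drift is the same on every edge between a cooperator and a defector,
in every configuration. The second-order error is absorbed on that same edge.
Hence we need no expansion of the fixation probability, no correlations or
random walks, and no estimate of the convergence time. We recover the theorem of
\cite{MS} in full, with weaker hypotheses and a gain of order $\eps$ in place of
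$\eps/n$.

The closest work to ours is \cite{CMN}. The quadratic forms in our potential are
the ones in their first-order formula (see Section~\ref{sec:db}), although we
use none of their results. Correcting a function by a small term to simplify its
drift is the classical perturbed test function method \cite{Kushner}. Pairing
the two moves along an edge is standard: it is done for the voter model in
\cite{MS}, and with linear potentials for constant-fitness Moran processes in
\cite{Diaz,BHMN}. Our contribution is the edge identity for the game and the
proof that follows from it.

\section{Problem Definition and Preliminaries}

Throughout, $G=(V,E)$ is a simple connected $k$-regular graph on $n$ nodes, with
$k\ge2$ and adjacency matrix $A$. As in \cite{MS}, the benefit $b>0$ and the
cost $c>0$ satisfy $k(b+c)<1$. A configuration is a vector $x\in\{0,1\}^V$,
where $x_i=1$ means that $i$ cooperates. We write $N(x)=\sum_i x_i$, and $e_i$
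for the $i$th unit vector. The payoff of $i$ and the average payoff of its
neighbors are
\[
u_i=-kc\,x_i+b\sum_{j\sim i}x_j,
\qquad
\bar u_i=\frac1k\sum_{j\sim i}u_j .
\]
Both lie in $[-kc,kb]$, so
\begin{equation}\label{eq:range}
|u_j-\bar u_i|<1\qquad\text{for all } i,j.
\end{equation}

\paragraph{Weak Imitation of Success (WIS):}
Fix $0<\eps\le1$. In each step, a uniformly random node $i$ copies the action of
one neighbor. With probability $1-\eps$ this neighbor is uniform. Otherwise $i$
picks $j\sim i$ with probability $(1+u_j-\bar u_i)/k$. Altogether, the move
``$i$ copies $j$'' has probability $w_{ij}/(nk)$, where
\[
w_{ij}=1+\eps(u_j-\bar u_i)>0 .
\]

Call the resulting Markov chain $(X_t)$. The states $\zero$ and $\one$ are
absorbing. Since $G$ is connected, $\one$ can be reached from every state other
than $\zero$, so the chain is absorbed almost surely. Let $\pi(x)$ be the
probability that it ends at $\one$ when $X_0=x$.

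A \emph{boundary edge} of $x$ is a pair $(i,j)$ of neighbors with $x_i=0$ and
$x_j=1$. The configuration changes only along such edges, and each of them
allows two moves. For a function $F$ of the configuration, define its
\emph{drift along the boundary edge} $(i,j)$ by
\[
D_{ij}F(x)=w_{ij}\bigl[F(x+e_i)-F(x)\bigr]+w_{ji}\bigl[F(x-e_j)-F(x)\bigr].
\]
The expected change of $F$ in one step from $x$ is the sum of these drifts
divided by $nk$. Suppose that $F(\zero)=0$ and that all edge drifts are
nonnegative in all configurations. Then $\mathbb{E}[F(X_t)]$ is nondecreasing
and tends to $\pi(x)F(\one)$, so
\begin{equation}\label{eq:stop}
F(x)\le\pi(x)\,F(\one).
\end{equation}
This is the only probabilistic fact we use.

\section{Main Theorem}

Without selection, two cooperators take over with probability $2/n$. The main
theorem bounds from below how much selection adds to this.

\begin{theorem}\label{thm:main}
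Let $G$ be a connected $k$-regular graph on $n$ nodes, and let $k(b+c)<1$.
Suppose that
\[
\frac bc>k,\qquad n\ge\frac{8k(b-c)}{b-kc},\qquad 0<\eps\le\frac1{2n}.
\]
Then under WIS, every configuration $x$ with exactly two cooperators satisfies
\[
\pi(x)\ge\frac2n+\frac{\eps\,(b-kc)}4 .
\]
\end{theorem}

The main theorem of \cite{MS} is a special case.

\begin{corollary}[The Manshadi--Saberi theorem, with explicit constants]
\label{cor:MS}
Let $G$ be a connected $k$-regular graph of girth at least $7$. Let $k(b+c)<1$,
$b/c>k^2/(k-1)$, $\gamma>0$ and $\eps=n^{-(4+\gamma)}$. Start WIS with a random
pair of neighbors as the only cooperators. If $n\ge648$, the probability of
absorption at $\one$ is at least
\[
\frac2n+\frac\eps n\,f,\qquad\text{where}\quad
f=2k(b-c)=2kc\Bigl(\frac bc-1\Bigr).
\]
The constant $f$ is positive, does not depend on $n$, and increases with $b/c$
when either $b$ or $c$ is held fixed.
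\end{corollary}

\begin{proof}
First, $n\ge8k^2$. For $k\le9$ this follows from $n\ge648$. For $k\ge10$, the
girth condition gives $k(k-1)^2\ge8k^2$ nodes at distance $3$ from any node.
Next, the assumption on $b/c$ says that $b-kc>b/k$. Hence
$n(b-kc)>8kb>8k(b-c)$. Also $\eps\le1/(2n)$, so Theorem~\ref{thm:main} applies
to every initial pair, and $(b-kc)/4\ge f/n$.
\end{proof}

The girth served only to make the threshold for $n$ independent of $k$. The
complete and complete bipartite graphs, which are the negative examples in
\cite{MS}, fall outside Theorem~\ref{thm:main} because its hypotheses force
$n>8k$.

\paragraph{Main Proof Ideas:}
The drift of $N$ along a boundary edge $(i,j)$ is
\[
w_{ij}-w_{ji}=\eps\bigl[(u_j+\bar u_j)-(u_i+\bar u_i)\bigr],
\]
which can have either sign. However, $u+\bar u=Kx$ for the \emph{symmetric}
matrix
\[
K=\Bigl(I+\frac1kA\Bigr)(bA-kcI)=\frac bkA^2+(b-c)A-kcI,
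\]
so $u+\bar u$ is the gradient of $\frac12x^TKx$. Adding $\frac\eps2x^TKx$ to $N$
therefore cancels this drift to first order, and leaves in its place only the
diagonal entry of $K$. Put
\[
m=b-kc,\qquad r=k(b-c),
\]
and assume $b/c>k$ from now on, so that $0<m<r<1$. Since $A^2$ has diagonal $k$
and $A$ has diagonal $0$,
\begin{equation}\label{eq:K}
K\text{ has diagonal entries } m,\text{ nonnegative entries, and row sums } 2r.
\end{equation}
Thus the remaining first-order drift is $\eps m>0$. We spend part of it on
subtracting a multiple of $N^2$, which lowers the potential at $\one$ and so
improves \eqref{eq:stop}. For a parameter $\theta\ge0$, define
\[
\Phi(x)=N(x)+\frac\eps2\Bigl(x^TKx-\theta N(x)^2\Bigr).
\]
Then $\Phi(\zero)=0$, and by \eqref{eq:K}, for distinct nodes $p$ and $q$,
\begin{equation}\label{eq:values}
\Phi(e_p+e_q)=2+\eps\,(m+K_{pq}-2\theta),
\qquad
\Phi(\one)=n\Bigl(1+\eps r-\frac{\eps\theta n}2\Bigr).
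\end{equation}

\begin{claim}\label{clm}
Let $L=\max\{2r,\theta n\}$. For every configuration $x$ and every boundary edge
$(i,j)$,
\[
\bigl|D_{ij}\Phi(x)-\eps(m-\theta)\bigr|\le2\eps^2L .
\]
\end{claim}

We check the claim in Section~\ref{sec:claim}. The theorem follows at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=m/2$. The assumption on $n$ reads $r\le mn/8$, so $L=mn/2$. By
Claim~\ref{clm}, every edge drift is at least $\eps m/2-\eps^2mn\ge0$. Now
\eqref{eq:stop} and \eqref{eq:values} give
\[
2\le\Phi(x)\le\pi(x)\,\Phi(\one)\le\pi(x)\,n\Bigl(1-\frac{\eps mn}8\Bigr).
\]
Multiplying by $(1+\eps mn/8)/n$ yields $2/n+\eps m/4\le\pi(x)$.
\end{proof}

\section{Proof of Claim \ref{clm}}\label{sec:claim}

Write $N=N(x)$. As $K$ is symmetric with diagonal $m$, the two moves along
$(i,j)$ change $\Phi$ by
\begin{equation}\label{eq:inc}
\Phi(x+e_i)-\Phi(x)=1+\eps\alpha,
\qquad
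\Phi(x-e_j)-\Phi(x)=-(1+\eps\beta),
\end{equation}
where
\[
\alpha=\Bigl[(Kx)_i+\frac m2\Bigr]-\theta\Bigl(N+\frac12\Bigr),
\qquad
\beta=\Bigl[(Kx)_j-\frac m2\Bigr]-\theta\Bigl(N-\frac12\Bigr).
\]
Because $x_i=0$ and $x_j=1$, both square brackets lie in $[0,2r]$ by
\eqref{eq:K}, and $N\pm\frac12$ lies in $[0,n]$. Hence $|\alpha|,|\beta|\le L$.
Moreover, $Kx=u+\bar u$ gives
\[
\alpha-\beta=(u_i+\bar u_i)-(u_j+\bar u_j)+m-\theta .
\]
Therefore
\begin{align*}
D_{ij}\Phi(x)
&=\bigl(1+\eps(u_j-\bar u_i)\bigr)(1+\eps\alpha)
 -\bigl(1+\eps(u_i-\bar u_j)\bigr)(1+\eps\beta)\\
&=\eps(m-\theta)+\eps^2\bigl[(u_j-\bar u_i)\alpha-(u_i-\bar u_j)\beta\bigr].
\end{align*}
By \eqref{eq:range}, the last bracket is at most $2L$ in absolute value.
\qed

\medskip
The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:MS} are now
complete. The remaining sections record other consequences of the claim.

\section{WIS with Fixed Selection Strength}

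If we replace the term in $N^2$ by the usual exponential transform from
gambler's ruin, then $\eps$ no longer has to shrink with $n$. For death-birth
updating, results at fixed selection strength are known on cycles \cite{ON} and
on $\mathbb{Z}^d$ with $d\ge3$ \cite{CDP}.

\begin{proposition}
Let $G$ be a connected $k$-regular graph, and let $k(b+c)<1$, $b/c>k$ and
$0<\eps\le(b-kc)/8$. Then under WIS, every configuration $x$ satisfies
\[
\pi(x)\ge1-\exp\bigl(-\eps\,(b-kc)\,N(x)/8\bigr).
\]
In particular, for fixed such $k,b,c,\eps$, a single cooperator takes over with
probability bounded away from zero, uniformly in $n$.
\end{proposition}

\begin{proof}
Take $\theta=0$, so that $L<2$, and put $\lambda=\eps m/8$. Claim~\ref{clm}
gives $D_{ij}\Phi\ge\eps m-4\eps^2\ge4\lambda$. Since $\eps<1/8$, the weights
$w_{ij}$ are at most $9/8$, and the increments \eqref{eq:inc} are at most $5/4$
in absolute value. Let $F=1-e^{-\lambda\Phi}$. Using $1-e^{-z}\ge z-z^2$ for
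$|z|\le1$, we get
\[
e^{\lambda\Phi(x)}D_{ij}F(x)
\ge\lambda D_{ij}\Phi(x)-2\cdot\frac98\Bigl(\frac54\Bigr)^2\lambda^2
\ge\Bigl(4-\frac{225}{64}\Bigr)\lambda^2>0 .
\]
As $F(\zero)=0$ and $F(\one)\le1$, inequality \eqref{eq:stop} gives
$\pi(x)\ge F(x)$. Finally, $\Phi(x)\ge N(x)$ by \eqref{eq:K}.
\end{proof}

\section{Discussion}

\subsection{Relations to Death-Birth Updating}\label{sec:db}

In the rule of \cite{OHLN}, node $i$ copies a neighbor $j$ with probability
proportional to $1-\eps+\eps u_j$. This replaces $w_{ij}$ by
\[
1+\frac{\eps(u_j-\bar u_i)}{1-\eps+\eps\bar u_i}.
\]
For $\eps\le1/4$, this weight is positive and within $4\eps^2$ of $w_{ij}$. In
the proof of Theorem~\ref{thm:main} we have $\eps L\le1/4$, so each edge drift
changes by at most $8\eps^2(1+\eps L)\le10\eps^2$. The drift is then at least
$\eps m/2-\eps^2mn-10\eps^2$. Hence Theorem~\ref{thm:main} also holds for
death-birth updating, provided that $\eps\le\min\{1/(4n),\,m/40\}$.

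The link with \cite{CMN} appears at $\theta=m$, where the first-order drift
vanishes. For this choice, on a fixed graph and with $N=N(x)$,
\[
\frac{\Phi(x)}{\Phi(\one)}
=\frac Nn+\frac\eps{2n}\Bigl[mN(n-N)-x^TK(\one-x)\Bigr]+O(\eps^2).
\]
Setting the bracket to zero and solving for $b/c$ gives the critical ratio in
\cite[Eq.~(4)]{CMN}.

\subsection{The Best Constant $f$ in Corollary \ref{cor:MS}}

Fix $k,b,c$ with $b/c>k$, let $n\to\infty$ with $\eps n\to0$, and let $x$ have
two cooperators. For fixed $\theta\ge0$, the error in Claim~\ref{clm} is
$o(\eps)$. So if $\theta\ne m$ and $n$ is large, all edge drifts have the sign
of $m-\theta$. By \eqref{eq:values}, $\Phi(\one)>0$ for large $n$, and
\[
\frac{\Phi(x)}{\Phi(\one)}=\frac2n+\bigl(\theta+o(1)\bigr)\eps .
\]
Applying \eqref{eq:stop} to $\Phi$ or $-\Phi$ shows that this ratio is a lower
bound for $\pi(x)$ when $\theta<m$, and an upper bound when $\theta>m$. Letting
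$\theta$ approach $m$ from both sides gives
\[
\pi(x)=\frac2n+\bigl(1+o(1)\bigr)\,\eps\,(b-kc).
\]
In this regime, which includes $\eps=n^{-(4+\gamma)}$, the gain in
Theorem~\ref{thm:main} is thus asymptotically a quarter of the true one. The
largest admissible $f$ is $(1+o(1))(b-kc)\,n$, so any prescribed constant $f$
works once $n$ is large enough.

\end{document}
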